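\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\bf\Large Sequencing under non-homogeneous Poisson failures:\\[2pt]
short proofs from the gaps between failures}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a batch of tasks of known lengths on a machine whose failures form a non-homogeneous Poisson process (NHPP). Each failure forces an immediate restart of the task in progress. Zhu, Paul and Aytug proved that shortest (longest) processing time first minimizes the expected makespan if the intensity is strictly decreasing (increasing) over the failure-free duration of the batch and stays below an explicit threshold. They deduced the same for sufficiently short tasks and a bounded intensity that is sufficiently steep at time zero. We give a short proof of both results, with the same constants, in which one geometric series replaces their chain of integral equations. A separate argument, which exchanges two gaps between failures, proves their conjecture that no threshold is needed when the intensity is monotone for all time.
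\end{abstract}

\section{Problem Description and Literature Review}

We consider a single machine that must process $n$ tasks of known lengths in a sequence chosen in advance. Failures arrive according to an NHPP with intensity $\lambda(t)$. A failure destroys the work done on the current task, which begins again at once, while completed tasks are unaffected. This is the {\it preempt-repeat} model without repair times. The aim is to minimize the expected makespan, the makespan being the time at which the last task is completed. The two natural candidates are shortest processing time first (SPT) and longest processing time first (LPT).

Adiri et al.\ \cite{Adiri1989} linked the optimality of SPT for flow time, under a single breakdown, to concavity of the distribution function of the breakdown time. For independent and identically distributed uptimes, Aytug and Paul \cite{AP12} proved that SPT minimizes the expected makespan when the uptime is a mixture of exponentials. Pinedo and Ross \cite{PR80} treated NHPP shocks in a model where an interrupted task is abandoned. Asmussen, Ivanovs and R{\o}nn Nielsen \cite{AIR17} studied one restarting task under NHPP failures by viewing its completion as the wait for a long enough gap between failures. We take the same view.

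The closest work is that of Zhu, Paul and Aytug \cite{ZPA25}, who posed the present problem. Their Theorem~6 gives an explicit threshold on the scale of the intensity below which SPT or LPT is optimal, provided that the intensity is strictly monotone over the failure-free duration of the batch. From it they derive their Theorem~8, on short tasks, which they present as their main result. We know of no proof of either theorem other than theirs.

\medskip
\noindent {\bf Technical challenges:} The expected makespan has no convenient closed form. Moreover, the intensity need not be monotone after the failure-free duration of the batch, although failures push the processing into that period. In \cite{ZPA25} this is handled by estimating the expected remaining time, for every starting time and every list of remaining tasks, within a system of integral equations. We avoid these functions through one observation: {\it a failure can destroy work only if all the gaps leading up to it are shorter than the whole batch.} At low intensity, this bounds the expected losses from successive failures by a geometric sequence, whatever the order of the tasks.

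\medskip
\noindent {\bf Summary of Results:} Theorems~\ref{thm:n} and~\ref{thm:short} below are Theorems~6 and~8 of \cite{ZPA25} at full strength. We keep from that paper the idea of comparing sequences to first order in the intensity. We also keep its treatment of the first-order term by adjacent interchanges, a device that goes back at least to Smith \cite{Smith56}. The simplification lies in the error estimate, which is the bulk of the original proof. Theorem~\ref{thm:global} is an independent supplement. It proves the conjecture of \cite[Section~3]{ZPA25} that SPT (LPT) is optimal whenever the intensity is decreasing (increasing) for all time.

\section{Analysis and Results}

We first fix the notation and then state the results. All proofs are in the Appendix.

\subsection{The Model}

The tasks have lengths $0<a_1<\cdots<a_n$. For a permutation $\pi$, let $\tau_\pi$ be the makespan of the sequence $a_{\pi(1)},\ldots,a_{\pi(n)}$, and let $M_\pi:=\mathbb{E}[\tau_\pi]$. Write
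\[
A:=\sum_{i=1}^n a_i,\qquad Q:=\sum_{i=1}^n a_i^2,\qquad
A^\pi_i:=a_{\pi(1)}+\cdots+a_{\pi(i)},\qquad A^\pi_0:=0 .
\]
The only fact about the NHPP needed for Theorems~\ref{thm:n} and~\ref{thm:short} is the standard one (see, e.g., \cite{DVJ03}) that its first $k$ points have joint density
\begin{equation}\label{eq:density}
\lambda(s_1)\cdots\lambda(s_k)\,e^{-\int_0^{s_k}\lambda(x)dx},\qquad 0<s_1<\cdots<s_k .
\end{equation}

\subsection{Low Intensities and Short Tasks}\label{sec:low}

In this subsection $\lambda(t)=\bar\lambda f(t)$, where $\bar\lambda>0$ and $f$ is measurable with $0\le f(t)\le f_+<\infty$ for all $t\geq 0$. Define
\[
F(t):=\int_0^t f(s)ds,\qquad
C_\pi:=\sum_{i=1}^n a_{\pi(i)}F(A^\pi_i),\qquad
K:=AQ+\frac34A^3 .
\]

\begin{theorem}[{\cite[Theorem 6]{ZPA25}}]\label{thm:n}
Assume that either

(i) $f$ is strictly decreasing on $[0,A]$ and $\sigma$ is the SPT sequence, or

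(ii) $f$ is strictly increasing on $[0,A]$ and $\sigma$ is the LPT sequence.

\noindent Then for each $\pi\ne\sigma$ we have $C_\pi>C_\sigma$, and $M_\sigma<M_\pi$ holds provided that
\begin{equation}\label{eq:threshold}
\bar\lambda<\frac{C_\pi-C_\sigma}{f_+^2K}.
\end{equation}
In particular, $\sigma$ is the unique optimal sequence if \eqref{eq:threshold} holds for all $\pi\neq\sigma$.
\end{theorem}

In \cite{ZPA25} it is also assumed that $\bar\lambda\le 1/(2f_+a_n)$, and that $f$ is differentiable and bounded away from zero. We do not use these assumptions.

Next we shrink the tasks while keeping the intensity fixed. Let $S_\pi:=\sum_{i=1}^n a_{\pi(i)}(A^\pi_i)^2$.

\begin{theorem}[{\cite[Theorem 8]{ZPA25}}]\label{thm:short}
Assume that $f$ is differentiable at $0$ and that either

(i) $f$ is strictly decreasing near $0$ and $\sigma$ is the SPT sequence, or

(ii) $f$ is strictly increasing near $0$ and $\sigma$ is the LPT sequence.

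\noindent If
\begin{equation}\label{eq:steep}
|f'(0)|>\frac{2\bar\lambda f_+^2K}{|S_\pi-S_\sigma|}\qquad\text{for all }\pi\ne\sigma,
\end{equation}
then, for all sufficiently small $\epsilon>0$, $\sigma$ is the unique optimal sequence for the tasks of lengths $\epsilon a_1,\ldots,\epsilon a_n$.
\end{theorem}

The proof shows that $S_\pi-S_\sigma$ is negative in case (i) and positive in case (ii). Thus \eqref{eq:steep} is exactly the condition of \cite{ZPA25}, where the two cases are written out separately.

\subsection{Intensities That Are Monotone for All Time}

If the intensity remains monotone after time $A$, no threshold is needed, and the makespans can be compared in distribution.

\begin{theorem}\label{thm:global}
Let $\lambda\ge0$ be locally integrable on $[0,\infty)$.

(i) If $\lambda$ is non-increasing on $[a_1,\infty)$, then for every permutation $\pi$ and every $t\ge0$,
\[
\mathbb{P}(\tau_{\mathrm{SPT}}\le t)\ \ge\ \mathbb{P}(\tau_\pi\le t)\ \ge\ \mathbb{P}(\tau_{\mathrm{LPT}}\le t),
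\]
and hence $M_{\mathrm{SPT}}\le M_\pi\le M_{\mathrm{LPT}}$.

(ii) If $\lambda$ is non-decreasing on $[a_1,\infty)$, then all these inequalities are reversed, the expectations being possibly infinite.
\end{theorem}

Theorem~\ref{thm:global} does not contain Theorem~\ref{thm:n}, which allows the intensity to oscillate after time $A$. When $\lambda$ is constant on $[a_1,\infty)$, both parts apply and all sequences have the same makespan distribution. The corresponding equality of means is \cite[Theorem~9]{ZPA25}.

\section{Discussion}

The proof of Theorem~\ref{thm:n} in \cite{ZPA25} uses the integral equations (2.7) of that paper, the exact solution for a constant intensity (their Lemma~3), and a comparison with a constant intensity followed by a Taylor estimate (their Lemma~13). It then bounds the difference of two integral equations term by term. Lemma~\ref{lem:bounds} below replaces all of these steps. Its proof uses no recursion, conditioning or coupling, and it treats SPT and LPT together.

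The argument also explains the threshold. Up to a constant that does not depend on $\pi$, the quantity $\bar\lambda C_\pi$ is the first-order expected loss from the first failure. In $K$, the term $AQ$ covers the error in this approximation, and the term $\frac34A^3$ covers all later failures.

\section{Conclusions}

The low-intensity and short-task theorems of Zhu, Paul and Aytug follow from the joint density of the failure times and a geometric series. For intensities that are monotone for all time, an exchange of two gaps removes the restrictions on the scale of the intensity and on the task lengths. Like \cite{ZPA25}, we have assumed instantaneous repairs, and we make no claim about positive repair times.

\newpage
\appendix

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:n}}

Put $\mu:=\bar\lambda f_+$, so that $\lambda\le\mu$. If the first failure occurs at time $s$, the work it destroys is given by the sawtooth function
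\[
w_\pi(s):=s-A^\pi_{i-1}\quad\text{for }A^\pi_{i-1}\le s<A^\pi_i,
\qquad w_\pi(s):=0\quad\text{for }s\ge A .
\]
Let $L_\pi:=\int_0^A w_\pi(s)\lambda(s)ds$. Integrating by parts on each tooth, and noting that the teeth have total area $Q/2$, we get
\begin{equation}\label{eq:L}
L_\pi=\bar\lambda\left(C_\pi-\int_0^AF(s)ds\right),
\qquad 0\le L_\pi\le\frac{\mu Q}{2}.
\end{equation}

\begin{lemma}\label{lem:bounds}
If $\mu A\le\frac13$, then for every permutation $\pi$,
\[
(1-\mu A)L_\pi\ \le\ M_\pi-A\ \le\ L_\pi+\frac34\mu^2A^3 .
\]
\end{lemma}

\noindent
{\bf Proof of Lemma~\ref{lem:bounds}}
Let $G_1$ be the time of the first failure, and let $G_2,G_3,\ldots$ be the gaps between successive failures. Let $W_k\geq0$ be the work destroyed by the $k$th failure. (If there is no $k$th failure, $G_k=\infty$ and $W_k=0$.) Then $\tau_\pi=A+\sum_{k\ge1}W_k$.

We have $W_1=w_\pi(G_1)$. By \eqref{eq:density}, the density of $G_1$ at $s\le A$ lies between $(1-\mu A)\lambda(s)$ and $\lambda(s)$. Hence
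\[
(1-\mu A)L_\pi\le\mathbb{E}[W_1]\le L_\pi .
\]
For the later failures, note that $W_k\le G_k$. Also, $W_k=0$ unless $G_1,\ldots,G_k$ are all less than $A$, because the batch is finished by the end of any gap of length at least $A$. The change of variables from failure times to gaps has Jacobian one, so by \eqref{eq:density} the density of $(G_1,\ldots,G_k)$ is at most $\mu^k$. Therefore
\[
0\le\sum_{k\ge2}\mathbb{E}[W_k]
\le\sum_{k\ge2}\mu^k\int_{[0,A]^k}g_k\,dg_1\cdots dg_k
=\frac A2\sum_{k\ge2}(\mu A)^k
=\frac{\mu^2A^3}{2(1-\mu A)}\le\frac34\mu^2A^3 .
\]
Adding the two displays proves the lemma.
\hfill $\Box$

\medskip
\noindent
{\bf Proof of Theorem~\ref{thm:n}}
By \eqref{eq:L}, condition \eqref{eq:threshold} says that $L_\pi-L_\sigma>\mu^2K$. Here the left side is at most $\mu Q/2$, while $K\ge\frac74AQ$ because $A^2\ge Q$. Hence $\mu A<\frac27<\frac13$, and Lemma~\ref{lem:bounds} gives
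\[
M_\pi-M_\sigma\ \ge\ L_\pi-L_\sigma-\mu AL_\pi-\frac34\mu^2A^3
\ >\ \mu^2\left(K-\frac12AQ-\frac34A^3\right)>0 .
\]

It remains to check that $C_\pi>C_\sigma$ for all $\pi\ne\sigma$. Take two adjacent tasks, of lengths $a<b$, which together end at time $u\le A$ in the absence of failures. Changing their order from $(b,a)$ to $(a,b)$ lowers $C_\pi$ by
\begin{equation}\label{eq:swap}
bF(u-a)+aF(u)-aF(u-b)-bF(u)
=ab\int_0^1\bigl(f(u-bx)-f(u-ax)\bigr)dx .
\end{equation}
This is positive in case (i) and negative in case (ii). In either case, sorting $\pi$ into $\sigma$ by adjacent interchanges strictly lowers $C_\pi$ at every step.
\hfill $\Box$

\subsection{Proof of Theorem~\ref{thm:short}}

\noindent
{\bf Proof of Theorem~\ref{thm:short}}
Identity \eqref{eq:swap}, with $t^2$ and $2t$ in place of $F(t)$ and $f(t)$, shows that $S_\pi$ is uniquely maximized by SPT and uniquely minimized by LPT. Since $f'(0)\le0$ in case (i) and $f'(0)\ge0$ in case (ii), we have $f'(0)(S_\pi-S_\sigma)\ge0$ in both cases.

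For the lengths $\epsilon a_i$, the constant $K$ becomes $\epsilon^3K$. Since $F(t)=f(0)t+\frac12f'(0)t^2+o(t^2)$ and $\sum_i a_{\pi(i)}A_i^\pi=\frac12(A^2+Q)$, the quantity $C_\pi$ becomes
\[
\sum_{i=1}^n\epsilon a_{\pi(i)}F(\epsilon A_i^\pi)
=\frac{\epsilon^2}{2}f(0)(A^2+Q)+\frac{\epsilon^3}{2}f'(0)S_\pi+o(\epsilon^3).
\]
The first term does not depend on $\pi$. So, as $\epsilon\to0$, the right side of \eqref{eq:threshold} tends to $|f'(0)|\,|S_\pi-S_\sigma|/(2f_+^2K)$, which exceeds $\bar\lambda$ by \eqref{eq:steep}. There are finitely many permutations, so Theorem~\ref{thm:n} applies to all $\pi\neq\sigma$ once $\epsilon$ is small enough.
\hfill $\Box$

\subsection{Proof of Theorem~\ref{thm:global}}

We use two more standard properties of the NHPP (see, e.g., \cite{DVJ03}). First, the density for having exactly $k$ failures in an interval $(u,t)$, at times $s_1<\cdots<s_k$, is
\begin{equation}\label{eq:window}
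\lambda(s_1)\cdots\lambda(s_k)\,e^{-\int_u^t\lambda(x)dx}.
\end{equation}
Second, the strong Markov property holds: given the history up to a stopping time that takes the finite value $u$, the later failures form an NHPP with intensity $\lambda$ on $(u,\infty)$.

\medskip
\noindent
{\bf Proof of Theorem~\ref{thm:global}}
(i) {\it Two tasks.} Consider tasks of lengths $a$ and $b$ with $a_1\le a<b$, a starting time $u\ge0$, and a deadline $t>u$. The failures $s_1<\cdots<s_k$ in $(u,t)$ cut this interval into $k+1$ gaps. The machine completes each task at the earliest opportunity. Hence an order meets the deadline if and only if some gap has length at least $a+b$, or two distinct gaps can hold the two tasks in that order.

Call a gap {\it usable} if its length is at least $a$. Let $E_{ba}$ be the event that the order $(b,a)$ meets the deadline and $(a,b)$ does not, and define $E_{ab}$ symmetrically. By the criterion above, $E_{ba}$ occurs exactly when
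\begin{quote}
all gaps are shorter than $a+b$, at least two gaps are usable, and the {\it first} usable gap is the one and only gap of length at least $b$.
\end{quote}
The event $E_{ab}$ has the same description with {\it last} in place of {\it first}.

Now exchange the lengths of the first and last usable gaps, keeping all other gap lengths. The indices of the usable gaps do not change, so this is a bijection from $E_{ba}$ onto $E_{ab}$. For fixed $k$ and fixed indices of the two gaps, it is the restriction of an affine involution of $(s_1,\ldots,s_k)$, so it preserves Lebesgue measure. On $E_{ba}$ it moves the failures between the two gaps earlier, though not before time $u+a\ge a_1$, and it fixes the other failures. Since $\lambda$ is non-increasing on $[a_1,\infty)$, the density \eqref{eq:window} does not decrease. Integrating and summing over $k$ and the two indices gives
\begin{equation}\label{eq:two}
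\mathbb{P}(E_{ab})\ge\mathbb{P}(E_{ba}).
\end{equation}
As $t$ is arbitrary, the order $(a,b)$ finishes stochastically no later than $(b,a)$, from every starting time $u$.

{\it $n$ tasks.} Take two sequences that differ only in the order of two adjacent tasks $a<b$. This pair is started at the same stopping time in both sequences. By the strong Markov property and the two-task case, the time $V$ at which the pair is completed is stochastically no larger under $(a,b)$ than under $(b,a)$.

Fix $t$. For $v\le t$, let $h(v)$ be the probability that the tasks after the pair, if started at time $v$, are all completed by time $t$. Put $h(v)=0$ for $t<v\le\infty$. On a given path of failures, a task of length $c$ started at time $v$ ends at
\[
c+\inf\{x\ge v:\text{there is no failure in }(x,x+c)\},
\]
which is non-decreasing in $v$. Hence $h$ is non-increasing. By the strong Markov property, the batch is completed by time $t$ with probability $\mathbb{E}[h(V)]$, and this is at least as large under $(a,b)$ as under $(b,a)$. Interchanges of this kind lead from LPT to $\pi$ and from $\pi$ to SPT, which proves the inequalities between the probabilities. Those between the means follow from $M_\pi=\int_0^\infty\mathbb{P}(\tau_\pi>t)dt$.

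(ii) If $\lambda$ is non-decreasing on $[a_1,\infty)$, the same exchange does not increase the density \eqref{eq:window}. This reverses \eqref{eq:two}, and with it every subsequent comparison of the two orders.
\hfill $\Box$

\end{document}
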